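# Fluctuation Thresholds for Globally Projected Frequency Control with Time-Varying Inverter Limits in Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power limits of inverter-based resources change over time. Frequency controllers built on globally projected primal-dual dynamics handle this by projecting onto the current limits. This paper asks how far and how fast the limits may move before such a controller diverges. We consider a linearized network with symmetric reserves and a common rate $\epsilon$ for the projected variables. Let the limits and the loads at the controlled buses fluctuate arbitrarily by fractions $\rho$ and $\delta$ of the reserve. We prove that all trajectories are bounded if $\rho\Gamma+\delta\Gamma^2<1$, where $\Gamma=\sqrt{1+\Lambda^2/\epsilon^2}$ and $\Lambda$ is the highest natural frequency of the controller's virtual network. For almost all gains, this threshold is exact when no line is limited, and asymptotically exact as the step of the line multipliers tends to zero. Beyond it, suitable signals and initial states cause divergence, although no inverter limit is ever violated. A local lead term enlarges the margin to $\rho+\delta\Gamma<1$. In the same sense of exactness, no rule for choosing the setpoint target does better. For strictly convex costs and a fixed saddle point, the original controller reaches the optimal dispatch if the headroom grows at relative rate at most $\epsilon$, and the modified controller does so for arbitrary bounded limit motion.

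**Index Terms:** Secondary frequency control, time-varying capacity limits, projected primal-dual dynamics, windup, Bernstein inequality.

## I. Introduction

The headroom of a grid-forming (GFM) or grid-following (GFL) inverter depends on irradiance, wind and state of charge. A secondary frequency controller for inverter-based resources (IBRs) must therefore work with limits that move while it runs.

Primal-dual controllers with virtual phase angles restore frequency at least cost using neighbor communication [2], [3]. Wang and Chen [1] adapt this design to IBRs with the global projection of [4], [5]. Each setpoint follows a projected target through a first-order filter, which keeps the vector field continuous. They let the projection intervals depend on time and test this feature in simulation, but their stability proof treats fixed intervals.

The feature looks harmless if the limits never cut off the optimum. For the tangent-cone projection it is harmless, since monotonicity prevents the distance to a common saddle point from increasing. We show that the global projection is different. Its filter delays the setpoint, and moving limits can use the delay to feed energy into the controller.

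Earlier work gives related results. Tracking of moving solutions is studied in [6]–[8]. The error bounds of [7], [8] scale with the motion of the solution, whereas the solution need not move at all here. Baelde [9] finds a parametric-resonance threshold for primal-dual learning, and reports that projection turns the instability into a bounded cycle. For neutrally stable plants with fixed saturation, [10] proves finite-gain stabilizability, and [11] proves boundedness under disturbances without large resonant components. We know of no earlier exact margin for globally projected dynamics under arbitrary bounded motion of the constraint set.

The contributions, all for the model of Section II, are as follows.

1. We prove boundedness of the algorithm of [1] when $\rho\Gamma+\delta\Gamma^2<1$. This holds for every connected network, every placement of IBRs and all smooth convex costs, with or without line limits.
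2. For strictly convex costs and a fixed saddle point, we prove convergence of the dispatch when the headroom grows at relative rate at most $\epsilon$.
3. We give a modification that needs no extra communication. It removes the rate restriction and has margin $\rho+\delta\Gamma<1$.
4. We prove matching converses to these three bounds for almost all gains, provided that no line is limited or the step of the line multipliers is small.

Several tools are borrowed. Lemma 2 is the classical interpolation formula behind the Bernstein–Szegő inequality [12, Ch. 11]. Our energy is related to Fukushima's gap function [13], as is the Lyapunov function of [1]. The rate condition is of time-varying Popov type [14], and lead terms in saddle dynamics appear in [15], [16]. The key new step is to apply Bernstein's inequality in $L^1$ along large trajectories. It shows that no mixture of controller modes is easier to destabilize than the fastest mode alone.

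## II. Dynamic Models and Problem Formulation

### A. Power Network and Distributed Controller

Consider a connected network with $n\ge2$ buses, line susceptances $B_{ij}>0$ and weighted Laplacian $L$. Controllable IBRs occupy a nonempty set $\mathcal I$ of buses. Powers and angles are measured from a balanced nominal operating point. The setpoint deviations $p_i$ and load deviations $d_i$ vanish outside $\mathcal I$. The network model of [1], in angle coordinates, is

$$M_i\dot\omega_i=-k_i\omega_i+p_i-d_i-(L\theta)_i,\qquad \dot\theta_i=\omega_i. \tag{1}$$

Here $k_i>0$, with $M_i>0$ at GFM buses and $M_i=0$ at GFL buses. The energy $E=\frac12\sum_iM_i\omega_i^2+\frac12\theta^\top L\theta$ satisfies

$$\dot E=-\textstyle\sum_ik_i\omega_i^2+\omega^\top(p-d). \tag{2}$$

By LaSalle's principle, (1) is exponentially stable modulo a uniform angle shift.

Any subset of the lines may carry finite two-sided limits, written as $G\psi\le\bar P$. The matrix $G$ has the two rows $\pm B_{ij}(e_i-e_j)^\top$ for each limited line, so $G\mathbf 1=0$ and $\mathbf 1^\top G=0$. Unless stated otherwise, $\bar P>0$.

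The distributed controller of [1] is

$$\begin{aligned}
\dot p_i&=\epsilon(v_i-p_i),\qquad i\in\mathcal I,\\
\dot\mu&=E_\mu(p-d-L\psi),\\
\dot\psi&=E_\psi(L\mu-G^\top\sigma),\\
\dot\sigma&=\epsilon\big([\sigma+\alpha_\sigma(G\psi-\bar P)]_+-\sigma\big),\qquad\sigma(0)\ge0,
\end{aligned} \tag{3}$$

with the setpoint target

$$v_i=\operatorname{Proj}_{[-h_i^-(t),\,h_i^+(t)]}\big(p_i-\alpha(c_i'(p_i)+\mu_i+\omega_i)\big). \tag{4}$$

The variables $\mu,\psi,\sigma$ are the balance multipliers, virtual angles and line multipliers. The signals $h_i^\pm$ are the upward and downward headrooms. The gain matrices $E_\mu,E_\psi$ are positive diagonal, and $\epsilon,\alpha,\alpha_\sigma>0$. The costs $c_i\in C^2(\mathbb R)$ are convex.

We take one rate $\epsilon$ for all projected variables, as in the stability analysis of [1]. In that paper $\alpha_\sigma=\alpha$ is small. Solutions exist for all time when the signals are bounded and measurable, and they keep $\sigma\ge0$.

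### B. Fluctuation Problem

Fix reserves $R_i>0$. For $0\le\rho<1$ and $\delta\ge0$, let $\mathcal F(\rho,\delta)$ be the set of measurable signals with

$$|h_i^\pm(t)-R_i|\le\rho R_i,\qquad |d_i(t)|\le\delta R_i,\qquad i\in\mathcal I .$$

If $\rho+\delta<1$, each IBR can cover its own load change at every instant. We ask for which $(\rho,\delta)$ the controller stays bounded. Define

$$\Lambda^2=\lambda_{\max}\Big(E_\psi^{1/2}\big(LE_\mu L+\epsilon\alpha_\sigma G^\top G\big)E_\psi^{1/2}\Big),\qquad \Gamma=\sqrt{1+\Lambda^2/\epsilon^2}. \tag{5}$$

Let $\Lambda_0,\Gamma_0$ be their limits as $\alpha_\sigma\to0$. If no line is limited, then $\Gamma=\Gamma_0$ and every smallness condition on $\alpha_\sigma$ below is void.

The converse results use the following assumption.

**Assumption 1.** The largest eigenvalue of $E_\mu^{1/2}LE_\psi LE_\mu^{1/2}$ is simple, and its eigenvector is nonzero at every $i\in\mathcal I$.

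**Proposition 1.** *For every connected network and every $E_\psi$, Assumption 1 holds for Lebesgue-almost every $E_\mu$. For bipartite networks, including all radial ones, it holds for all gains.*

The proof is in Appendix A. The convergence results use a different assumption, which says that the nominal point remains optimal with fixed multipliers.

**Assumption 2.** The costs are strictly convex, $d=0$, and the $h_i^\pm\ge0$ are bounded and measurable. Here $\bar P\ge0$ is allowed. There are $\mu^*$ and $\sigma^*\ge0$ with $L\mu^*=G^\top\sigma^*$ and $\bar P^\top\sigma^*=0$, such that

$$(c_i'(0)+\mu_i^*)\,v\ge0\quad\text{for all } i\in\mathcal I,\ t\ge0,\ v\in[-h_i^-(t),h_i^+(t)].$$

For the costs $C_ip_i^2$ used in [1], one can take $\mu^*=0$ and $\sigma^*=0$.

## III. Fluctuation Margins and Control Algorithm Design

### A. Margins of the Distributed Algorithm

Call a solution a *runaway* if it has all three of the following properties:

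- The norm of $(\mu,\psi,\sigma)$ grows at least linearly in time.
- The setpoints satisfy $-h_i^-(t)<p_i(t)<h_i^+(t)$ for all $t$ and all $i\in\mathcal I$.
- The dispatch $p$ does not converge, and $\omega$ does not tend to zero.

**Theorem 1** (Size of the fluctuations). *Consider (1), (3) and (4).*

*(A) If $\rho\Gamma+\delta\Gamma^2<1$, every solution with signals in $\mathcal F(\rho,\delta)$ is bounded. For each initial state, the bound is uniform over the signals.*

*(B) Let Assumption 1 hold and let $\rho\Gamma_0+\delta\Gamma_0^2>1$. There is $a_0>0$ such that, for all $\alpha_\sigma<a_0$, all $\alpha$ and all costs, some initial state and some Lipschitz signals in $\mathcal F(\rho,\delta)$ produce a runaway.*

**Remark 1.** Take $\delta=0$, $\rho>1/\Gamma_0$ and costs $C_ip_i^2$ in part (B). The load is constant, and the optimum is constant and strictly inside all limits. No setpoint ever touches a limit. The controller nevertheless diverges. □

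**Theorem 2** (Speed of the fluctuations). *Consider (1), (3) and (4).*

*(A) Let Assumption 2 hold. If the headrooms are locally Lipschitz and $\dot h_i^\pm\le\epsilon h_i^\pm$ almost everywhere, then $p\to0$ and $\omega\to0$ from every initial state.*

*(B) Let Assumption 1 hold and let $\gamma>\epsilon$. There is $a_0>0$ such that, for all $\alpha_\sigma<a_0$, all $\alpha$ and all costs, there is a runaway with $d=0$. Its headrooms are Lipschitz, bounded, bounded away from zero, and satisfy $\dot h_i^\pm\le\gamma h_i^\pm$.*

Part (A) lets headroom be withdrawn arbitrarily fast. Only its recovery is restricted.

### B. Lead-Compensated Algorithm

Replace $\omega_i$ in (4) by $\dot\mu_i/\epsilon$:

$$v_i=\operatorname{Proj}_{[-h_i^-(t),\,h_i^+(t)]}\big(p_i-\alpha(c_i'(p_i)+\mu_i+\dot\mu_i/\epsilon)\big). \tag{6}$$

The value of $\dot\mu_i$ is given by (3), so no differentiation is needed. No load measurement is needed either. By (1), $p_i-d_i$ is the line outflow plus $M_i\dot\omega_i+k_i\omega_i$, and the latter is the inverter's setpoint minus its measured output.

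**Theorem 3.** *(A) If $\rho+\delta\Gamma<1$, every solution of (1), (3) and (6) with signals in $\mathcal F(\rho,\delta)$ is bounded.*

*(B) Under Assumption 2, every solution of (1), (3) and (6) has $p\to0$ and $\omega\to0$.*

*(C) Let Assumption 1 hold, let $\rho+\delta\Gamma_0>1$, and let $\alpha_\sigma$ be sufficiently small. There are constant limits and a periodic load in $\mathcal F(\rho,\delta)$ for which (3) is unbounded from every initial state, for every measurable target $v$ within the limits.*

**Remark 2.** The runaways of Theorems 1 and 2 start from large virtual angles and use signals tuned to the controller, so these margins are worst-case and global. Equality in Theorems 1 and 3 is not decided. With limited lines and a large $\alpha_\sigma$, we prove only sufficiency. □

## IV. Theoretical Stability Analysis

We rescale time so that $\epsilon=1$. This divides $E_\mu,E_\psi,\Lambda$ by $\epsilon$, preserves $\Gamma$, and multiplies the energy in (2) by a constant. Write $a=\alpha_\sigma$, and let $\mathrm j$ be the imaginary unit.

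### A. General Formulation and Energy Identity

Set $s=\sigma/\sqrt a$ and $q=\sqrt a\,\bar P$, and define

$$x=\begin{bmatrix}E_\mu^{-1/2}\mu\\ s\\ E_\psi^{-1/2}\psi\end{bmatrix},\qquad 
K=\begin{bmatrix}E_\mu^{1/2}LE_\psi^{1/2}\\-\sqrt a\,GE_\psi^{1/2}\end{bmatrix},\qquad 
J=\begin{bmatrix}0&-K\\K^\top&0\end{bmatrix}.$$

The matrix $J$ is skew-symmetric with $\|J\|=\Lambda$. Define $b_i$ and $S$ by $b_i^\top x=\mu_i$ and $S^\top x=s$. Let $W$ have columns $b_i$, $i\in\mathcal I$, so that $S^\top W=0$. In products with $W$, the vectors $p,d,v$ are restricted to $\mathcal I$. Put

$$\zeta=(I+J)x+Wp-Sq,\qquad m=[-S^\top\zeta]_+,\qquad z=\zeta+Sm .$$

Then (3) gives

$$\dot x=Jx+W(p-d)+S(m-q)=z-x-Wd. \tag{7}$$

Since $\mathbf 1^\top G=0$,

$$\mathbf 1^\top\dot s=\mathbf 1^\top(m-q). \tag{8}$$

**Lemma 1.** *For any bounded measurable target $v$, the function $V=\frac12|z|^2$ satisfies*

$$\dot V=-q^\top(s+\dot s)+v^\top W^\top z-d^\top W^\top(I-J)z. \tag{9}$$

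*Under Assumption 2, there is a function $V^*\ge0$ with*

$$\dot V^*\le\textstyle\sum_{i\in\mathcal I}v_i(\mu_i+\dot\mu_i-\mu_i^*). \tag{10}$$

*Proof.* Differentiating $\zeta$ and using (7) gives

$$\dot\zeta=Jz+S(m-q)+Wv-(I+J)Wd.$$

The vector $z$ is $\zeta$ with its $s$-coordinates replaced by their positive parts. Hence $V$ is a $C^1$ function of $\zeta$ with gradient $z$. Moreover $m^\top S^\top z=0$ and $S^\top z=s+\dot s\ge0$. This proves (9).

Let $x^*$ and $s^*$ correspond to $(\mu,\sigma,\psi)=(\mu^*,\sigma^*,0)$. Then $Jx^*=0$ and $q^\top s^*=0$. Define

$$V^*=V-\zeta^\top x^*+\tfrac12|x^*|^2=\tfrac12|z-x^*|^2+m^\top s^*\ge0.$$

Its derivative is $(z-x^*)^\top\dot\zeta=-q^\top S^\top z-m^\top s^*+v^\top W^\top(z-x^*)$. Since $z=x+\dot x$ when $d=0$, (10) follows. □

### B. A Bernstein Inequality Along Trajectories

**Lemma 2.** *Let $\phi=\arctan\Lambda$, $\tau_k=(\phi+k\pi)/\Lambda$ and $w_k=(-1)^k\sin\phi/(\Lambda\tau_k^2)$. Then*

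$$I\pm J=\sum_{k\in\mathbb Z}w_ke^{\pm\tau_kJ},\qquad\sum_{k\in\mathbb Z}|w_k|=\Gamma .$$

*Proof.* The function $(1+\mathrm j\nu)e^{-\mathrm j\phi\nu/\Lambda}$ equals $\Gamma$ at both ends of $[-\Lambda,\Lambda]$. Its periodic extension is Lipschitz and so equals its Fourier series. Because $\tan(\tau_k\Lambda)=\Lambda$, its coefficients are

$$\frac1\Lambda\int_0^\Lambda(\cos\tau_k\nu+\nu\sin\tau_k\nu)\,d\nu=w_k .$$

Thus $1+\mathrm j\nu=\sum_kw_ke^{\mathrm j\tau_k\nu}$ for $|\nu|\le\Lambda$. Setting $\nu=\Lambda$ gives $\sum_k|w_k|=\Gamma$. The spectral theorem gives the matrix identity. □

Now take signals in $\mathcal F(\rho,\delta)$ and any target within the limits. Then $v$, $p$ and $\omega$ are bounded. In this subsection and the next, the positive constants $c,C$ may depend on the system and the initial state, but not on the signals or the time window. For a window $\mathcal T=[t_0,t_0+T]$ with $T\ge1$, write

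$$A=|z(t_0)|,\qquad\Delta=A\log(2T)+T\sqrt A,\qquad\|f\|_{\mathcal T}=\int_{\mathcal T}|f|\,dt .$$

**Lemma 3.** *There is $C_1\ge1$ such that the following hold whenever $A\ge C_1T$.*

*(A) On $\mathcal T$ we have $|x|+|\dot x|\le CA$, and $\|m\|_{\mathcal T}\le CA$.*

*(B) For every vector $b$,*
$$\|b^\top(I\pm J)x\|_{\mathcal T}\le\Gamma\|b^\top x\|_{\mathcal T}+C|b|\Delta .$$

*(C) For $\ell=0$ and $\ell=1$,*
$$\|s\|_{\mathcal T}+\textstyle\sum_{i\in\mathcal I}\|b_i^\top(I+J)^\ell x\|_{\mathcal T}\ge cAT-C\Delta .$$

*Proof.* We have $|z|\le|\zeta|\le\Gamma|x|+C$. Also $z^\top x\ge|x|^2-C|x|$, because $m^\top s\ge0$, so $|x|\le|z|+C$. By (9), $|\dot V|\le C|z|$, and hence $|z|$ is Lipschitz in time. For large $C_1$ it follows that

$$A/(2\Gamma)\le|x|\le2A\quad\text{on }\mathcal T .$$

Part (A) now follows from (7), (8) and $|m|\le|\zeta|$. In particular, $\|\dot x-Jx\|_{\mathcal T}\le CA$.

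If $t$ and $t+\tau$ lie in $\mathcal T$, then $|x(t+\tau)-e^{\tau J}x(t)|$ is at most the integral of $|\dot x-Jx|$ between them. The remaining $t\in\mathcal T$ have measure $\min(|\tau|,T)$. Integrating in $t$ gives

$$\|b^\top e^{\tau J}x\|_{\mathcal T}\le\|b^\top x\|_{\mathcal T}+C|b|A\min(|\tau|,T). \tag{11}$$

Since $\sum_k|w_k|\min(|\tau_k|,T)\le C\log(2T)$, Lemma 2 gives (B).

For (C), let $Ox=(S^\top x;\,W^\top(I+J)^\ell x)$, and let $\mathcal U$ be the unobservable subspace of $(O,J)$. It does not depend on $\ell$, because $(I+J)^{-1}$ is a polynomial in $J$. Both $\mathcal U$ and $\mathcal U^\perp$ are $J$-invariant, and $\mathcal U^\perp$ contains the ranges of $W$ and $S$. By (7), the $\mathcal U$-component of $x$ has constant norm. Observability on $\mathcal U^\perp$ gives

$$\int_0^1|Oe^{\tau J}x(t)|\,d\tau\ge c|x(t)|-C .$$

Integrate over $\mathcal T$ and apply (11) to each row of $O$. □

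### C. Proof of Theorems 1(A) and 3(A)

Take a window with $A\ge C_1T$. Let $y_i=b_i^\top Jx$, so that

$$\dot\mu_i=y_i+O(1),\qquad b_i^\top z=\mu_i+y_i+O(1).$$

We first bound the load term of (9). Since $z=(I+J)x+Sm+O(1)$, Lemma 3(A) and two applications of Lemma 3(B) give

$$\begin{aligned}\|d_i\,b_i^\top(I-J)z\|_{\mathcal T}&\le\delta R_i\Gamma\|\mu_i+y_i\|_{\mathcal T}+C\Delta\\&\le\delta R_i\Gamma^2\|\mu_i\|_{\mathcal T}+C\Delta .\end{aligned} \tag{12}$$

Consider the rule (4). Every term inside the projection other than $\mu_i$ is bounded. Hence there is a constant $Y$ such that

$$|v_i+R_i\operatorname{sgn}\mu_i|\le\rho R_i\quad\text{whenever }|\mu_i|\ge Y .$$

The other times contribute little. Let $\bar\mu_i=\operatorname{Proj}_{[-Y,Y]}(\mu_i)$. Integration by parts, with $|y_i|+|\dot y_i|\le CA$, gives

$$\int_{\mathcal T}\mathbf 1_{\{|\mu_i|<Y\}}y_i^2\,dt=\int_{\mathcal T}\dot{\bar\mu}_iy_i\,dt+O(AT)\le CAT .$$

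By the Cauchy–Schwarz inequality, $\|\mathbf 1_{\{|\mu_i|<Y\}}y_i\|_{\mathcal T}\le CT\sqrt A$. Also $\int_{\mathcal T}\dot\mu_i\operatorname{sgn}\mu_i\,dt=O(A)$. Therefore

$$\begin{aligned}\int_{\mathcal T}v_i\,b_i^\top z\,dt&\le-R_i\|\mu_i\|_{\mathcal T}+\rho R_i\|\mu_i+y_i\|_{\mathcal T}+C\Delta\\&\le-(1-\rho\Gamma)R_i\|\mu_i\|_{\mathcal T}+C\Delta .\end{aligned}$$

Insert this and (12) into (9). Using $q>0$, $s\ge0$ and Lemma 3(C) with $\ell=0$, we obtain

$$\begin{aligned}V(t_0+T)-V(t_0)&\le-\int_{\mathcal T}q^\top s\,dt-(1-\rho\Gamma-\delta\Gamma^2)\sum_iR_i\|\mu_i\|_{\mathcal T}+C\Delta\\&\le-cAT+CA\log(2T)+CT\sqrt A .\end{aligned} \tag{13}$$

Fix $T$ with $C\log(2T)\le cT/2$. Then choose $A_1\ge C_1T$ so that the last line is negative for all $A\ge A_1$. The sequence $|z(kT)|$ decreases whenever it is at least $A_1$, and it rises by at most $CT$ in any step. So $z$ and $x$ are bounded, which proves Theorem 1(A).

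For the rule (6), the argument of the projection is $-\alpha(\mu_i+y_i)+O(1)$. Hence, pointwise,

$$v_i\,b_i^\top z\le-(1-\rho)R_i|\mu_i+y_i|+C .$$

Combine this with the first line of (12). The coefficient of $R_i\|\mu_i+y_i\|_{\mathcal T}$ is $-(1-\rho-\delta\Gamma)$. Lemma 3(C) with $\ell=1$ again gives the last line of (13), which proves Theorem 3(A). □

### D. Proof of Theorems 2(A) and 3(B)

We drop the bus index. Let $\tilde c(p)=c(p)-c(0)-c'(0)p$, and let $y$ now denote the argument of the projection. Put $n^\pm=[\pm y-h^\pm]_+$. Then

$$v=p+\dot p=y-n^++n^-,\qquad v(y-v)=n^+h^++n^-h^-\ge0. \tag{14}$$

For the rule (4), set $\lambda=\omega+\mu-\mu^*$, so that

$$y=p-\alpha\big(\tilde c'(p)+\lambda+c'(0)+\mu^*\big).$$

Apply $1+d/dt$ and multiply by $v$. Assumption 2 and $\tilde c''\ge0$ give

$$\alpha v(\lambda+\dot\lambda)\le-v(y-v)-v\dot y-\alpha p\tilde c'(p)-\alpha\tfrac{d}{dt}\big(p\tilde c'(p)\big).$$

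The function $\Phi=\frac12\big(y^2-(n^+)^2-(n^-)^2\big)$ is nonnegative, and $\dot\Phi=v\dot y+n^+\dot h^++n^-\dot h^-$.

The pair $(\theta+\dot\theta,\omega+\dot\omega)$ solves the linear network equations with input $v$ in place of $p$. By (2), its energy $\hat E$ satisfies $d\hat E/dt\le\sum_iv_i(\omega_i+\dot\omega_i)$. Together with (10) and (14), this shows that the nonnegative function

$$U=\alpha(V^*+\hat E)+\textstyle\sum_i\big(\Phi_i+\alpha p_i\tilde c_i'(p_i)\big)$$

satisfies

$$\dot U\le-\alpha\sum_ip_i\tilde c_i'(p_i)-\sum_{i,\pm}n_i^\pm(h_i^\pm-\dot h_i^\pm)\le-\alpha\sum_ip_i\tilde c_i'(p_i).$$

For the rule (6), Assumption 2 and (14) give

$$\alpha v(\mu+\dot\mu-\mu^*)\le-(p+\dot p)\big(\dot p+\alpha\tilde c'(p)\big).$$

So $U=\alpha V^*+\sum_i\big(\frac12p_i^2+\alpha\tilde c_i(p_i)\big)$ satisfies the same final bound, with no condition on $\dot h$.

In both cases $\sum_ip_i\tilde c_i'(p_i)$ is integrable. It is positive definite by strict convexity, and $p$ is bounded and Lipschitz. Barbalat's lemma gives $p\to0$. Stability of (1) then gives $\omega\to0$. □

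### E. Proof of the Converse Statements

Under Assumption 1, the largest singular value $\Lambda$ of $K$ is simple, with a uniform gap for small $a$. Let $u_1,u_2$ be its left and right unit singular vectors, and set $u=(u_1;-\mathrm ju_2)/\sqrt2$. Then $Ju=\mathrm j\Lambda u$. The numbers $\beta_i=b_i^\top u$, $i\in\mathcal I$, are real and bounded away from zero. The variable $\xi=x+(I+J)^{-1}Wp$ satisfies

$$\dot\xi=J\xi+(I+J)^{-1}Wv-Wd+S(m-q). \tag{15}$$

*Proof of Theorem 3(C).* Take $h_i^\pm=(1-\rho)R_i$ and $d_i=\delta R_i\operatorname{sgn}(\beta_i\sin\Lambda t)$. By (15), the function $\Theta=\operatorname{Re}(-\mathrm je^{-\mathrm j\Lambda t}u^{\mathsf H}\xi)$ satisfies

$$\dot\Theta\ge\sum_iR_i|\beta_i|\Big(\delta|\sin\Lambda t|-\frac{1-\rho}{\Gamma}|\sin(\Lambda t+\phi)|\Big)-\mathbf 1^\top(m+q).$$

Suppose that $x$ is bounded. By (8), the time average of $\mathbf 1^\top m$ is $\mathbf 1^\top q=O(\sqrt a)$. For small $a$, the right side therefore has a positive average. This contradicts the boundedness of $\Theta$. □

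The other two converses follow from one construction, proved in Appendix B.

**Lemma 4.** *Let Assumption 1 hold. Let $H,D$ be Lipschitz on $[0,\pi]$, with $H$ positive and nondecreasing, $D(0)=D(\pi)=0$, and*

$$\int_0^\pi\big[\Gamma_0^2D(\vartheta)\sin\vartheta-H(\vartheta)(\sin\vartheta+\Lambda_0\cos\vartheta)\big]d\vartheta>0. \tag{16}$$

*Extend $D$ by $D(\vartheta+\pi)=-D(\vartheta)$. Then $H$ has a Lipschitz $2\pi$-periodic extension, nonincreasing on $[\pi,2\pi]$, with the following property. For each $\eta_0>0$ there is $a_0>0$ such that, for all $a<a_0$, all $\alpha$ and all costs, there is a runaway with*

$$h_i^+=R_iH(\vartheta_i)+\kappa_i^h,\qquad h_i^-=R_iH(\vartheta_i+\pi)-\kappa_i^h,\qquad d_i=R_iD(\vartheta_i)+\kappa_i^d. \tag{17}$$

*The phases satisfy $|\dot\vartheta_i-\Lambda_0|\le\eta_0$, and the corrections $\kappa_i^h,\kappa_i^d$ have $C^1$ norm at most $\eta_0$. Either one of the families $\kappa^h,\kappa^d$ may be prescribed to vanish.*

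*Proof of Theorem 1(B).* For $D=\delta$ and the nondecreasing step function $H=1-\rho\operatorname{sgn}(\sin\vartheta+\Lambda_0\cos\vartheta)$, the integral in (16) equals

$$2(\rho\Gamma_0+\delta\Gamma_0^2-1)>0 .$$

Approximate these functions in $L^1$ by admissible profiles. Require $\max|H-1|<\rho$ if $\rho>0$, and $H=1$ otherwise. Require $\max|D|<\delta$ if $\delta>0$, and $D=0$ otherwise. Place the correction in the limits if $\rho>0$, and in the loads otherwise. For small $\eta_0$, the signals (17) lie in $\mathcal F(\rho,\delta)$. □

*Proof of Theorem 2(B).* Take $D=0$ and $H=e^{\gamma'\vartheta/\Lambda_0}$ with $1<\gamma'<\gamma$. After integration by parts, the integral in (16) equals $(\gamma'-1)\int_0^\pi H\sin\vartheta\,d\vartheta>0$. The extension satisfies $\Lambda_0H'\le\gamma'H$ almost everywhere. Hence $\dot h_i^\pm\le\gamma h_i^\pm$ for small $\eta_0$. □

## V. Analytical Case Study

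For uniform gains $E_\mu=\epsilon_\mu I$ and $E_\psi=\epsilon_\psi I$, formula (5) gives $\Lambda_0=\sqrt{\epsilon_\mu\epsilon_\psi}\,\lambda_{\max}(L)$, where

$$2\max_{ij}B_{ij}\le\lambda_{\max}(L)\le2\max_i\textstyle\sum_jB_{ij}.$$

The upper bound can be checked bus by bus. The lower bound shows that one electrically short line reduces the margin of the whole network.

Consider two IBRs joined by an unlimited line with $B_{12}=10$, and take $\epsilon=\epsilon_\mu=\epsilon_\psi=1$. Assumption 1 holds and $\Gamma=\sqrt{401}$. The thresholds below follow from Theorems 1 and 3, for all convex $C^2$ costs and all $\alpha$.

| Criterion | Threshold on $\rho$ when $\delta=0$ | Threshold on $\delta$ when $\rho=0$ |
|---|---|---|
| Sufficient reserve | 100% | 100% |
| Boundedness with rule (4) | $1/\sqrt{401}\approx5.0\%$ | $1/401\approx0.25\%$ |
| Boundedness with rule (6) | 100% | $1/\sqrt{401}\approx5.0\%$ |

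These gains are illustrative and are not taken from the simulations of [1]. The margins approach 100% as $\Lambda/\epsilon\to0$.

## VI. Conclusion

The filter that makes the global projection continuous also limits the fluctuations that the controller tolerates. In the linearized model, limit fluctuations count against the reserve with a factor $\Gamma$, and load fluctuations with a factor $\Gamma^2$. A local lead term removes one factor $\Gamma$ from each. For almost all gains these margins are exact without line limits, and asymptotically exact for a small multiplier step. Unequal filter rates, and the exact margin for a large multiplier step, remain open.

## Appendix

### A. Proof of Proposition 1

Let $Z=LE_\psi L$, whose kernel is spanned by $\mathbf 1$. The eigenvectors in question have the same supports as those of $E_\mu Z$. Suppose that $E_\mu Zw=\lambda w$ with $\lambda>0$, and that the support $\mathcal S$ of $w$ is a proper subset of the buses. Then

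$$Z_{\mathcal S^c\mathcal S}\,w_{\mathcal S}=0,\qquad (E_\mu)_{ii}=\lambda w_i/(Zw)_i\quad(i\in\mathcal S).$$

The block $Z_{\mathcal S^c\mathcal S}$ is nonzero, since otherwise the indicator of $\mathcal S$ would lie in $\ker Z$. So $w$ has at most $|\mathcal S|-2$ free parameters up to scale. Counting also $\lambda$ and the gains on $\mathcal S^c$, such matrices $E_\mu$ depend smoothly on at most $n-1$ parameters. They form a null set. A multiple eigenvalue has an eigenvector with a zero entry, so simplicity follows as well.

In a bipartite network, changing signs on one side makes $E_\mu^{1/2}ZE_\mu^{1/2}$ nonnegative and irreducible. The Perron–Frobenius theorem then applies. □

### B. Proof of Lemma 4

Here the constants $C$ do not depend on small $a$, on $\alpha$, on the costs, or on the parameters $A_0\ge1$ and $\eta\in(0,1/4)$ chosen below.

*1) Extension of $H$.* Let $Q=H$ on $[0,\pi)$ and $Q(\vartheta+\pi)=-Q(\vartheta)$. Let $\Pi$ be the unique periodic solution of $\Lambda_0\Pi'=Q-\Pi$. It satisfies $\Pi(\vartheta+\pi)=-\Pi(\vartheta)$ and $\Pi(\pi)>e^{-\pi/\Lambda_0}\Pi(0)$, so $\Pi(0)<0$.

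On $[0,\pi]$ we have $(H-\Pi)'\ge-(H-\Pi)/\Lambda_0$. Hence $\Pi<H$ there, and $\Pi$ increases. On $[\pi,2\pi]$ it therefore decreases through zero. Hold $H$ at $H(\pi)$ until that zero, and then join it linearly to $H(2\pi)=H(0)$. With a uniform margin, for all $\vartheta$,

$$-H(\vartheta+\pi)<\Pi(\vartheta)<H(\vartheta). \tag{18}$$

*2) A growing reference trajectory.* Define

$$f(\vartheta)=\big[Q(\vartheta)(I+J)^{-1}-D(\vartheta)I\big]\textstyle\sum_iR_i\operatorname{sgn}(\beta_i)\,b_i,$$

with Fourier coefficients $f_k$. Define real numbers $g_1,g_2$ by $g_1+\mathrm jg_2=-2\mathrm j\,u^{\mathsf H}f_1$. Then

$$g_1=\frac{2\sum_iR_i|\beta_i|}{\pi\Gamma^2}\int_0^\pi\big[\Gamma^2D\sin\vartheta-H(\sin\vartheta+\Lambda\cos\vartheta)\big]d\vartheta .$$

By (16), $g_1$ is bounded below by a positive constant for small $a$. Set

$$A(t)=A_0+g_1t,\qquad\dot\vartheta=\Lambda+g_2/A,\quad\vartheta(0)=0,\qquad x^{\rm r}=A\operatorname{Re}(\mathrm je^{\mathrm j\vartheta}u).$$

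Let $\vartheta_i=\vartheta$ if $\beta_i>0$, and $\vartheta_i=\vartheta+\pi$ otherwise. Then $b_i^\top x^{\rm r}=-A|\beta_i|\sin\vartheta_i$, and

$$\dot x^{\rm r}=Jx^{\rm r}+f-\tilde f,\qquad\tilde f=f-\operatorname{Re}\big(\mathrm j(g_1+\mathrm jg_2)e^{\mathrm j\vartheta}u\big).$$

The function $\tilde f$ has only odd harmonics, and $u^{\mathsf H}\tilde f_1=0$. The spectral gap gives $\|(\mathrm jk\Lambda I-J)^\dagger\|\le C/|k|$ for odd $k$. By the Cauchy–Schwarz inequality, the series

$$\Xi(\vartheta)=\sum_{k\ \rm odd}(\mathrm jk\Lambda I-J)^\dagger\tilde f_k\,e^{\mathrm jk\vartheta}$$

converges absolutely. It is real, satisfies $|\Xi|\le C$, and solves $\Lambda\Xi'=J\Xi+\tilde f$. Consequently $\xi^{\rm r}=x^{\rm r}+\Xi(\vartheta)$ satisfies

$$\dot\xi^{\rm r}=J\xi^{\rm r}+f(\vartheta)+O(1/A_0). \tag{19}$$

*3) Cancellation of switching errors.* Start the network at rest, with $x(0)=x^{\rm r}(0)$ and $p_i(0)=R_i\Pi(\vartheta_i(0))$. Note that $s(0)=0$. For signals of the form (17), define

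$$r_i=v_i-R_iQ(\vartheta_i)-\kappa_i^h .$$

This is the difference of two points of the projection interval, whose length does not depend on $\kappa_i^h$. Hence $|r_i|\le C$.

For $\ell\in\{0,1\}$ and $\tau\in[0,1]$, we construct real functions $\chi_{\ell,\tau}\in C_c^\infty(0,1)$, continuous in $\tau$, with $C^1$ norm at most $C$ and

$$\int_0^1e^{-tJ}\chi_{\ell,\tau}(t)\,dt=(I+J)^{-\ell}e^{\tau J}. \tag{20}$$

Let $\Omega$ be the closed $\frac12$-neighborhood of the segment $\mathrm j[-2\Lambda_0,2\Lambda_0]$. Take a bump $\chi\in C_c^\infty(0,1)$ of mass one, supported so close to $0$ that $\hat\chi(\lambda)=\int e^{-\lambda t}\chi(t)\,dt$ has no zeros in $\Omega$. Cauchy's formula on $\partial\Omega$ and the Cayley–Hamilton expansion of the resolvent give

$$(I+J)^{-\ell}e^{\tau J}\hat\chi(J)^{-1}=\sum_{k<\dim x}\nu_k(\tau)J^k .$$

The coefficients are uniformly bounded, because $|\det(\lambda I-J)|\ge2^{-\dim x}$ on $\partial\Omega$. They may be taken real. Integration by parts shows that $\chi_{\ell,\tau}=\sum_k\nu_k(\tau)\chi^{(k)}$ satisfies (20).

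Set the corrections to zero on $[0,1]$. For integers $k\ge1$ and $t\in[0,1]$, use one of the two rules

$$\kappa_i^h(k+t)=-\int_0^1\chi_{0,\tau}(t)\,r_i(k-\tau)\,d\tau,\qquad \kappa_i^d(k+t)=\int_0^1\chi_{1,\tau}(t)\,r_i(k-\tau)\,d\tau,$$

and keep the other family zero. This defines the signals and the solution on successive unit intervals. The corrections are bounded by $C$, and so are $v,p,d,\omega$.

By (15) and (19), the error $e=\xi-\xi^{\rm r}$ satisfies

$$\dot e=Je+(I+J)^{-1}W(r+\kappa^h)-W\kappa^d+S(m-q)+O(1/A_0).$$

In the variation-of-constants formula, (20) makes the correction on $[k,k+1]$ cancel the contribution of $r$ on $[k-1,k]$ exactly. At most two unit intervals remain uncancelled. Thus

$$|x(t)-x^{\rm r}(t)|\le C+\frac{Ct}{A_0}+\int_0^t(|m|+|q|)\,dt'. \tag{21}$$

*4) The line multipliers.* Suppose that $|x-x^{\rm r}|\le\eta A$ on $[0,t]$, so that $|x|\le2A$ there. We have

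$$G\psi=GL^\dagger(p-d-E_\mu^{-1}\dot\mu),\qquad t\le CA(t).$$

Hence the integral of $G\psi$ over any subinterval of $[0,t]$ has norm at most $CA(t)$.

Each component of $s$ obeys $\dot s_k=\max\{\sqrt a(G\psi)_k-q_k,\,-s_k\}$. The first argument has modulus at most $C\sqrt aA(t)$ on $[0,t]$. Whenever $s_k$ exceeds this level, $\dot s_k\le\sqrt a(G\psi)_k$. Since $s(0)=0$, we obtain $|s(t)|\le C\sqrt aA(t)$. By (8), the integral in (21) has a bound of the same form. Therefore

$$|x(t)-x^{\rm r}(t)|\le C\big(A_0^{-1}+\sqrt a\big)A(t).$$

For small $a$ and large $A_0$, the right side is below $\eta A(t)/2$. By continuity, $|x-x^{\rm r}|\le\eta A$ for all time. In particular $|u^{\mathsf H}x|\ge(\frac12-\eta)A$, which gives linear growth.

*5) The remaining properties.* There is a constant $Y$, depending on $\alpha$ and the costs, such that $v_i=h_i^+$ when $\mu_i\le-Y$ and $v_i=-h_i^-$ when $\mu_i\ge Y$. Take $A_0\ge Y/\eta$. Then $r_i=0$ unless $|\sin\vartheta|\le C\eta$. So $|r_i|$ has integral at most $C\eta$ on each unit interval, and the corrections have $C^1$ norm at most $C\eta$.

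We may also arrange that $|\dot\vartheta-\Lambda_0|\le\eta$. The difference $\tilde p_i=p_i-R_i\Pi(\vartheta_i)$ starts at zero and satisfies

$$\dot{\tilde p}_i=-\tilde p_i+r_i+\kappa_i^h+O(\eta),$$

so $|\tilde p_i|\le C\eta$. For small $\eta$, the setpoints do not converge, and by (18) they stay strictly within their limits.

Finally, suppose that $\omega\to0$. Using (1) and integrating by parts gives

$$\int_0^te^{-\mathrm j\Lambda t'}(p-d)\,dt'=o(t).$$

Then (7) and Step 4 give $|u^{\mathsf H}x|\le A_0+o(t)+C\sqrt aA$. For small $a$, this contradicts the lower bound in Step 4.

The parameters are chosen in the order $\eta$, $a_0$, $A_0$, and only $A_0$ depends on $\alpha$ and the costs. □
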